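\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,paralist,cite,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\hP}{\widehat P}

\title{Normalization Learns Smoothed Linear-Min-Max Networks\\ with Known or Sparse Linear Layers in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We turn the normalization step of min-max-plus neural networks into a polynomial-time learning algorithm that works under every input distribution. The target is a Linear-Min-Max network with $n$ linear neurons and $m$ min-plus neurons. The network and the input distribution are chosen first, and the $m$ max-plus weights are then perturbed at random on a scale $\sigma$. If the linear layer is known and the labels are exact, then $mn^2/\eps$ examples and $n$ sorting operations give expected error $\eps$. If the weights are polynomially bounded, learning stays polynomial when the labels carry arbitrary errors of size $\sigma/(m\cdot\mathrm{poly}(n,\log m,1/\eps))$ together with Laplace, exponential or uniform noise of any known polynomial scale. On bounded inputs the linear layer may also be unknown, provided that each linear neuron reads a bounded number of coordinates. Assuming local pseudorandom generators, each of three relaxations makes the problem hard: arbitrary label errors of size $\omega(\sigma/m)$, a third tropical layer, or an unknown dense linear layer. Gaussian noise of constant variance is not covered.
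\end{abstract}

\section{Introduction}

\subsection{Motivation}
Luo and Fan \cite{LF} introduced neural networks whose nonlinear part consists of min-plus and max-plus layers, which we call tropical layers. The basic model is the Linear-Min-Max (LMM) network
\begin{equation}\label{E:LMM}
h(x)=\max_{1\le i\le m}\Big(b_i+\min_{1\le j\le n}\big(a_{ij}+f_j(x)\big)\Big),
\end{equation}
where $f_1,\dots,f_n$ are linear forms on $\R^d$. They proved that any deeper stack of tropical layers can be rewritten in this form, and that the $2d$ forms $\pm Kx_t$ suffice to approximate every $K$-Lipschitz function on a box. For training they proposed backpropagation together with a step called restricted normalization, but gave no guarantee. Training has remained the weak point of the model. Fotopoulos and Maragos \cite{FM} recently asked whether even shallow min-max-plus networks can be trained reliably.

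In the worst case there is little hope. The networks \eqref{E:LMM} include all DNF formulas, which are believed to be hard to learn. However, a DNF formula is a very special network, in which all neurons reach the same height. When the heights differ, \emph{a label reveals which neuron produced it}. Indeed, if the maximum and the minimum in \eqref{E:LMM} are attained at $i$ and $j$, then the label $y=h(x)$ satisfies
\[
y-f_j(x)=a_{ij}+b_i .
\]
Examples that share a value of $y-f_j(x)$ should therefore come from one neuron. Restricted normalization on such a group of examples, carried out against the labels, rebuilds the part of that neuron which the group uses.

In this paper we prove that this idea learns LMM networks with perturbed max-plus weights and a known or sparse linear layer. It needs no assumption on the shape of the input distribution, and it survives several kinds of noise that are much larger than the signal.

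\subsection{Related work}

\subsubsection{Investigations on training tropical networks}
Enaieh and Fercoq \cite{EF} use the sparsity of subgradients to train LMM networks, and Fotopoulos and Maragos \cite{FM} replace gradients by correlation-based updates. A single tropical layer can be fitted in closed form by residuation; see Maragos and Theodosis \cite{MT}. Gissibl, Kl\"uppelberg and Lauritzen \cite{GKL} identify the coefficients of max-linear graphical models from atoms in the ratios of observed variables. We use atoms in a similar way, but our min-plus neurons are hidden. We know of no earlier distribution-free polynomial-time guarantee for learning \eqref{E:LMM} from noisy labels when both $m$ and $n$ grow.

\subsubsection{Investigations on learning in polynomial time}
Polynomial-time results for ReLU networks with many hidden neurons typically assume Gaussian inputs, together with nondegenerate or perturbed weights \cite{ATV} or with positive output weights \cite{DDWZ}. DNF formulas are learnable under perturbed product distributions \cite{KST}. Without such assumptions on the inputs, perturbing the weights need not help. Daniely, Srebro and Vardi \cite{DSV} prove conditional hardness for perturbed depth-two ReLU networks with an activated output neuron. Lattice reduction can bypass some hardness results, but it needs exponentially small noise \cite{SZB}.

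The work closest in spirit is that of Kocaoglu, Shanmugam, Dimakis and Klivans \cite{KSDK}. They observe that the largest value of a polynomial with $q$ perturbed coefficients identifies the signs of all its monomials. This gives an algorithm for the uniform distribution on the Boolean cube with running time $\mathrm{poly}(d,2^q)$.

Several tools below are classical. Fitting one neuron to a group of examples is the closure algorithm \cite{HSW}, and our greedy steps follow Haussler \cite{Haussler}. Proposition~\ref{P:overlap}(a) is an isolation argument in the style of \cite{MVV}. Noise is handled by statistical queries \cite{Kearns} and deconvolution kernels \cite{SC}. The lower bounds adapt ideas from \cite{DSV,PV,BFJKMR}.

\subsection{Our contributions}
In (i) and (ii), the max-plus weights $b_i$ are perturbed on a scale $\sigma$ after the other weights and the input distribution have been fixed.
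\begin{enumerate}[(i)]
\item For a known linear layer and exact labels, we give an algorithm that runs in time $O(nN\log N)$ on $N$ examples. It returns an LMM network with at most $mn$ min-plus neurons, which differs from the target on an expected fraction at most $mn^2/(N+1)$ of the inputs (Theorem~\ref{T:exact}).
\item Our main result is a polynomial-time algorithm for noisy labels (Theorem~\ref{T:main}). The weights are polynomially bounded, and the linear layer is either known, or sparse with bounded inputs. The algorithm tolerates, all at once, arbitrary label errors of size $\sigma/m$ up to factors polynomial in $n$, $\log m$ and the accuracy and confidence parameters; Laplace, exponential or uniform noise of any known polynomial scale; and an inverse-polynomial fraction of adversarial examples. Its output is an LMM network. The perturbation can be dropped if the weights are separated and the differences $f_j-f_{j'}$ have bounded densities (Corollary~\ref{C:separated}).
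\item Assuming local pseudorandom generators, no polynomial-time algorithm handles arbitrary errors of size $\omega(\sigma/m)$, or three tropical layers, or an unknown dense linear layer (Theorem~\ref{T:hard}). So extra tropical layers, which add no expressible functions, do change what can be learned in time polynomial in the network size. Unless $\mathrm{NP}=\mathrm{RP}$, the width $mn$ in (i) cannot be lowered to $mn^{1-\gamma}$ for any $\gamma>0$ (Theorem~\ref{T:width}).
\item We exhibit unperturbed networks that our algorithm learns under Laplace noise, but that no efficient statistical query algorithm learns under Gaussian noise of the same variance. They also defeat backpropagation on the squared loss with inexact gradients (Proposition~\ref{P:gauss}). Whether \emph{perturbed} networks are learnable under Gaussian noise of constant variance is left open.
\end{enumerate}

\subsection{Organization of the paper}
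Section~\ref{S:model} describes the learning model. Section~\ref{S:exact} treats exact labels, where the idea appears in its simplest form. Section~\ref{S:noisy} proves the main theorem, and Section~\ref{S:limits} proves the lower bounds.

\section{Elements of the Learning Model}\label{S:model}
In this section we define the target networks, the quantity that governs their learnability, and the noise model. Running times count arithmetic operations, comparisons and evaluations of given functions.

\subsection{Terms and cells}
The network \eqref{E:LMM} to be learned is called the \emph{teacher}. We allow $f_1,\dots,f_n$ to be arbitrary real measurable functions on a space $X$. We have $b_i\in\R$ and $a_{ij}\in\R\cup\{\infty\}$, and each row of $(a_{ij})$ has a finite entry. Inputs are drawn independently from an unknown distribution $\mu$ on $X$. Pairs $(i,j)$ always range over the finite entries $a_{ij}$.

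\begin{definition}
\begin{enumerate}[(i)]
\item The \emph{terms} of the teacher are the functions $\ell_{ij}=a_{ij}+b_i+f_j$. Its \emph{neurons} are $g_i=\min_j\ell_{ij}$, so that $h=\max_i g_i$. Its \emph{width} is $m$.
\item For $x\in X$, let $i(x)$ be the least $i$ with $g_i(x)=h(x)$, and let $j(x)$ be the least $j$ with $\ell_{i(x)j}(x)=h(x)$.
\item The \emph{cell} $C_{ij}$ is the set of $x$ with $i(x)=i$ and $j(x)=j$.
\end{enumerate}
\end{definition}
The cells partition $X$ into at most $mn$ sets, and $h=\ell_{ij}$ on $C_{ij}$.

\subsection{Smoothed weights and overlap}
\begin{definition}
A teacher is \emph{$\sigma$-smoothed} if the $f_j$, the $a_{ij}$ and $\mu$ are fixed first, and then $b_1,\dots,b_m$ are drawn independently from densities bounded by $1/\sigma$.
\end{definition}
For instance, one may start from any network and add a uniform number from $[0,\sigma]$ to each $b_i$.

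\begin{definition}
The \emph{overlap} of a teacher at scale $r>0$ is
\[
\kappa(r)=\sum_{i,j}\kappa_{ij}(r),\qquad \kappa_{ij}(r)=\mu\{x:\ i(x)\ne i,\ |h(x)-\ell_{ij}(x)|\le r\}.
\]
\end{definition}
The overlap measures how often a term of one neuron nearly equals a label produced by another.

\begin{proposition}\label{P:overlap}
\begin{enumerate}[(a)]
\item A $\sigma$-smoothed teacher satisfies $\E\,\kappa(r)\le 2rmn/\sigma$.
\item Suppose that $f_j-f_{j'}$ has a density bounded by $1/\sigma$ under $\mu$ whenever $j\ne j'$. Suppose also that, for each $j$, the finite numbers $a_{ij}+b_i$ differ pairwise by more than $r$. Then $\kappa(r)\le 2rm^2n^2/\sigma$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), fix $x$, $i$, $j$ and all $b_{i'}$ with $i'\ne i$. If $i(x)\ne i$, then $h(x)=\max_{i'\ne i}g_{i'}(x)$, and this maximum does not depend on $b_i$. The event in the definition of $\kappa_{ij}(r)$ thus confines $b_i$ to a fixed interval of length $2r$. Its probability is at most $2r/\sigma$. Now integrate over $x$ and sum over $(i,j)$.

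For (b), the same event implies $|\ell_{i'j'}(x)-\ell_{ij}(x)|\le r$ for some $(i',j')$ with $i'\ne i$. This is impossible if $j'=j$, and has measure at most $2r/\sigma$ if $j'\ne j$. Sum over both pairs.
\end{proof}

\subsection{Noisy labels}
Given the teacher, the examples $(x,y)$ are independent and identically distributed, with $x\sim\mu$. The algorithm will only need to compare labels with thresholds, and only on average.

\begin{definition}\label{D:comparator}
Let $\eta>0$ and $\Lambda\ge1$. A function $\Psi:\R^2\to[-\Lambda,\Lambda]$ is an \emph{$(\eta,\Lambda)$-comparator} if there is a random variable $y^\circ$, the \emph{clean label}, such that $|y^\circ-h(x)|\le\eta$ and
\[
\E[\Psi(y,t)\mid x]=\Pr[y^\circ\ge t\mid x]\qquad\text{for all $x\in X$ and $t\in\R$.}
\]
We put $\Psi(y,-\infty)=1$ and $\Psi(y,\infty)=0$.
\end{definition}
The clean label need not be observed.

\begin{proposition}\label{P:noise}
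Let $y=h(x)+e+Z$. The error $e$ satisfies $|e|\le\eta/2$ and may depend on $x$ and on the teacher in any way. The noise $Z$ is independent of $(x,e)$. It is zero, or Laplace with density $\exp(-|z|/\beta)/(2\beta)$, or exponential with mean $\beta$, or uniform on $[-\beta,\beta]$. Then there is an explicit $(\eta,\Lambda)$-comparator with $\Lambda=(1+2\beta/\eta)^2$, which depends only on $\eta$ and the law of $Z$.
\end{proposition}
\begin{proof}
If $Z$ is zero, or uniform with $\beta<\eta/2$, take $y^\circ=y$ and $\Psi(y,t)=\mathbf 1[y\ge t]$.

Otherwise let $V$ be an independent variable with the symmetric triangular density on $[-\eta/2,\eta/2]$, and put $y^\circ=h(x)+e+V$. The function $S(u)=\Pr[u+V\ge0]$ has a Lipschitz derivative, with $|S'|\le2/\eta$ and $|S''|\le4/\eta^2$. It suffices to find $\psi$ with $|\psi|\le\Lambda$ and $\E\,\psi(u+Z)=S(u)$ for all $u$, since we can then take $\Psi(y,t)=\psi(y-t)$.

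Integration by parts shows that $\psi=S-\beta^2S''$ works for Laplace noise and that $\psi=S-\beta S'$ works for exponential noise. For uniform noise take $\psi(u)=2\beta\sum_{l\ge0}S'(u-(2l+1)\beta)$. At most one summand is nonzero, so $|\psi|\le4\beta/\eta$. Moreover
\[
\E\,\psi(u+Z)=\sum_{l\ge0}\big(S(u-2l\beta)-S(u-(2l+2)\beta)\big)=S(u).\qedhere
\]
\end{proof}

\section{Normalization against Exact Labels}\label{S:exact}
The restricted normalization of \cite{LF} takes a min-plus neuron $g$ and a finite set $D$ of inputs. It resets the weight of $f_j$ to $\max_{x\in D}(g(x)-f_j(x))$. We make two changes. The label replaces $g(x)$, and every neuron receives its own set of examples.

\begin{algorithm}\label{A:exact}\textbf{(Supervised normalization)}
\begin{description}
\item[Input:] The functions $f_1,\dots,f_n$ and $N$ examples $(x,y)$.
\item[Computation:] Join two examples $(x,y)$ and $(x',y')$ if $y-f_j(x)=y'-f_j(x')$ for some $j$. For each connected component $D$ of the resulting graph, compute
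\[
\nu_D(j)=\max_{(x,y)\in D}\big(y-f_j(x)\big),\qquad g_D=\min_{1\le j\le n}\big(\nu_D(j)+f_j\big).
\]
\item[Output:] The LMM network $\hat h=\max_D g_D$.
\end{description}
\end{algorithm}

\begin{theorem}\label{T:exact}
Let the teacher be $\sigma$-smoothed for some $\sigma>0$, let the $f_j$ be known, and let $y=h(x)$. Algorithm~\ref{A:exact} runs in time $O(nN\log N)$ and has the following properties.
\begin{enumerate}[(a)]
\item The network $\hat h$ has width at most $mn$.
\item Almost surely, $\hat h\le h$ on all of $X$, with equality at every example.
\item $\E\,\mu\{\hat h\ne h\}\le mn^2/(N+1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The components are found by sorting the numbers $y-f_j(x)$ for each $j$. Two examples in one cell $C_{ij}$ are joined, since both have $y-f_j(x)=a_{ij}+b_i$. This proves (a).

For (b), fix the inputs and write $g_i=b_i+G_i$, where $G_i$ does not depend on $b_1,\dots,b_m$. Suppose that two examples with $i(x)=i\ne i'=i(x')$ are joined through $j$. Then
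\[
b_i-b_{i'}=G_{i'}(x')-f_j(x')-G_i(x)+f_j(x).
\]
There are finitely many equations of this kind, and each has probability zero. So almost surely $i(x)$ takes a single value $i$ on each component $D$. Then $y=g_i(x)\le\ell_{ij}(x)$ on $D$ for all $j$. Hence $\nu_D(j)\le a_{ij}+b_i$, and $g_D\le g_i\le h$ everywhere. On the other hand, $g_D(x)\ge y$ on $D$ by construction.

For (c), fix the teacher and draw one more input $x$. Call one of the $N+1$ inputs \emph{extreme} if, for some $j$, it is the unique maximizer of $h-f_j$ among the inputs in its cell. At most $mn^2$ inputs are extreme. By symmetry, $x$ is extreme with probability at most $mn^2/(N+1)$. Suppose that it is not. The examples in its cell lie in one component $D$, and $\nu_D(j)\ge h(x)-f_j(x)$ for every $j$. Hence $\hat h(x)\ge g_D(x)\ge h(x)$, and (b) gives equality almost surely.
\end{proof}

\begin{example}
Let $f_1=x$, $f_2=-x$ and $h=\max(\min(x+2,-x),\min(x+0.3,-x+2.3))$. At the inputs $-1.8,-1.2,-0.5,0.4,1.5,2$ we find
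\[
y-x=2,\ 2,\ 1,\ 0.3,\ -0.7,\ -1.7,\qquad y+x=-1.6,\ -0.4,\ 0,\ 1.1,\ 2.3,\ 2.3 .
\]
The first two examples are joined, and so are the last two. The four components give the neurons $\min(x+2,-x-0.4)$, $\min(x+1,-x)$, $\min(x+0.3,-x+1.1)$ and $\min(x-0.7,-x+2.3)$. Their maximum equals $h$ outside the intervals $(-1.2,-0.5)$ and $(0.4,1.5)$.
\end{example}

\section{Normalization against Noisy Labels}\label{S:noisy}
Algorithm~\ref{A:exact} is fragile. Noise destroys equalities, one foreign example can spoil a maximum, and the $f_j$ must be known. In this section we replace components by narrow windows and maxima by quantiles, and we select the $f_j$ from a dictionary.

\subsection{The algorithm}
Let $0<\eps<1$ and $\eta>0$, and suppose that all finite numbers $a_{ij}+b_i$ lie in $[-R,R]$. A \emph{dictionary} is a finite set $\cF$ of functions on $X$ that contains, for every $j$, some $\tilde f_j$ with $\sup_X|\tilde f_j-f_j|\le\eta$. Put
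\[
\Gamma=\eta\Z\cap[-R-4\eta,R+4\eta],\qquad \cT=\{c+f:\ c\in\Gamma,\ f\in\cF\},\qquad T=|\Gamma||\cF|+1 .
\]
We use the parameters
\begin{equation}\label{E:param}
L=\Big\lceil mn\ln\frac8\eps\Big\rceil,\qquad \lambda=\frac{\eps}{24L},\qquad k=\Big\lceil n\ln\frac1\lambda\Big\rceil,\qquad \rho=\frac{\eps}{16kn},\qquad \tau=\lambda\rho .
\end{equation}
None of these five depends on $\eta$ or on the size of the dictionary.

For $t\in\cT$ and a function $g:X\to[-\infty,\infty]$, define the events
\[
B_t=\{t(x)-3\eta\le y^\circ<t(x)+3\eta\},\qquad O(g)=\{y^\circ<g(x)-6\eta\},\qquad U(g)=\{y^\circ\ge g(x)\}.
\]
We call them the \emph{window} of $t$, the \emph{overshoot} of $g$ and the \emph{undershoot} of $g$. Note that
\begin{gather*}
O(\min(g,g'))=O(g)\cap O(g'),\qquad O(\max(g,g'))=O(g)\cup O(g'),\\
U(\min(g,g'))=U(g)\cup U(g'),\qquad U(\max(g,g'))=U(g)\cap U(g').
\end{gather*}
Each of these events, and each event $B_t\cap U(g)$, has the form $A=\{\alpha(x)\le y^\circ<\alpha'(x)\}$. Given a comparator and $N$ examples, we estimate its probability by
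\[
\hP(A)=\frac1N\sum_{(x,y)}\mathbf 1[\alpha(x)<\alpha'(x)]\,\big(\Psi(y,\alpha(x))-\Psi(y,\alpha'(x))\big).
\]
By Definition~\ref{D:comparator}, each summand has mean $\Pr(A)$ and lies in $[-2\Lambda,2\Lambda]$.

\begin{algorithm}\label{A:robust}\textbf{(Robust supervised normalization)}
\begin{description}
\item[Input:] The numbers $m,n,R,\eta,\eps$, a dictionary $\cF$, a comparator $\Psi$, and $N$ examples.
\item[Computation:] Perform steps (1) and (2) for each $t\in\cT$, and then step (3).
\begin{enumerate}[(1)]
\item \emph{Normalization.} For each $f\in\cF$, let $\nu_t(f)$ be the least $c\in\Gamma$ such that
\begin{equation}\label{E:quantile}
\hP\big(B_t\cap U(c+f)\big)\le\rho\,\hP(B_t).
\end{equation}
Put $\nu_t(f)=\infty$ if there is none.
\item \emph{Min-plus layer.} Start with $g=\infty$. Repeat $k$ times: replace $g$ by $\min(g,\nu_t(f)+f)$, choosing $f\in\cF$ to minimize the new value of $\hP(O(g))$. Call the result $\hat g_t$, and \emph{accept} it if $\hP(O(\hat g_t))\le2\lambda$.
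\item \emph{Max-plus layer.} Start with $\hat h=-\infty$. Repeat $L$ times: replace $\hat h$ by $\max(\hat h,\hat g_t)$, choosing an accepted $\hat g_t$ to minimize the new value of $\hP(U(\hat h))$.
\end{enumerate}
\item[Output:] The LMM network $\hat h$, or failure if no neuron was accepted.
\end{description}
\end{algorithm}

\begin{remark}
The weight $\nu_t(f)$ estimates the $(1-\rho)$-quantile of $y^\circ-f(x)$ on the window of $t$. So step (1) is restricted normalization with a small fraction of the window ignored. Step (2) keeps only $k$ of the resulting weights. This prevents the ignored fractions from adding up over the whole dictionary.
\end{remark}

\subsection{Teachers with small overlap}

\begin{theorem}\label{T:overlap}
Fix a teacher whose finite numbers $a_{ij}+b_i$ lie in $[-R,R]$, a distribution $\mu$, a dictionary and an $(\eta,\Lambda)$-comparator. Let $0<\delta<1$, and suppose that
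\[
\kappa(6\eta)\le\frac{\eps^2}{128kn},\qquad N\ge\frac{32\Lambda^2}{\tau^2}\Big(kL\ln T+\ln\frac8\delta\Big).
\]
An adversary may inspect the $N$ examples and replace up to $\tau N/(8\Lambda)$ of them. Algorithm~\ref{A:robust} runs in time at most a constant times $kNT(T+L)$. With probability at least $1-\delta$ it returns an LMM network $\hat h$ of width at most $L$ such that
\[
\mu\{|\hat h-h|>7\eta\}\le\eps .
\]
\end{theorem}

\begin{proof}
The running time follows by evaluating all the sums directly. Write $\kappa=\kappa(6\eta)$ and $\kappa_{ij}=\kappa_{ij}(6\eta)$.

\smallskip\noindent\emph{Step 1: all estimates are accurate.}
Let $t,t'$ range over $\cT$. Let $g$ range over minima of $k$ members of $\cT\cup\{\infty\}$, and let $H$ range over maxima of $L$ such minima, with repetitions allowed. The algorithm only estimates events of the forms $B_t$, $B_t\cap U(t')$, $O(g)$ and $U(H)$. There are at most $4T^{kL}$ of these.

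By Hoeffding's inequality, each estimate on the original examples errs by more than $\tau/2$ with probability at most $2\exp(-N\tau^2/(32\Lambda^2))$. The adversary changes each estimate by at most $4\Lambda\cdot\tau/(8\Lambda)=\tau/2$. Hence, with probability at least $1-\delta$,
\[
|\hP(A)-\Pr(A)|\le\tau\quad\text{for all these events $A$.}
\]
We assume this from now on.

\smallskip\noindent\emph{Step 2: the windows of the true terms.}
Let $c_{ij}$ be a multiple of $\eta$ nearest to $a_{ij}+b_i$. Put $t_{ij}=c_{ij}+\tilde f_j\in\cT$ and $B_{ij}=B_{t_{ij}}$. Then $c_{ij}+3\eta\in\Gamma$, and
\begin{equation}\label{E:round}
|t_{ij}-\ell_{ij}|\le\tfrac32\eta\quad\text{on $X$.}
\end{equation}
If $x\in C_{ij}$, then $|y^\circ-t_{ij}(x)|\le\frac52\eta$, so $B_{ij}$ occurs. Conversely, on $B_{ij}$ we have $|h-\ell_{ij}|\le\eta+3\eta+\frac32\eta<6\eta$. Therefore
\begin{equation}\label{E:window}
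\Pr(B_{ij})\ge\mu(C_{ij}),\qquad \Pr\big(B_{ij}\cap\{i(x)\ne i\}\big)\le\kappa_{ij}.
\end{equation}
The second inequality gives $\Pr(B_{ij})\le\mu\{i(x)=i\}+\kappa_{ij}$, and so
\begin{equation}\label{E:sum}
\sum_{i,j}\Pr(B_{ij})\le n+\kappa\le2n .
\end{equation}

Call $(i,j)$ \emph{good} if $\kappa_{ij}+2\tau\le\rho\,\mu(C_{ij})$. Since $L\ge mn$, we have $2mn\lambda\le\eps/12$. The cells that are not good thus have total measure at most
\begin{equation}\label{E:bad}
\frac{\kappa+2mn\tau}{\rho}\le\frac\eps8+\frac\eps{12}.
\end{equation}
In particular, a good pair exists.

\smallskip\noindent\emph{Step 3: good pairs give accepted neurons.}
Let $(i,j)$ be good and put $t=t_{ij}$. Consider any term $\ell_{ij'}$ of the same neuron. If $i(x)=i$, then
\[
y^\circ\le g_i(x)+\eta\le\ell_{ij'}(x)+\eta<t_{ij'}(x)+3\eta .
\]
So $U(t_{ij'}+3\eta)$ is contained in $\{i(x)\ne i\}$. By \eqref{E:window} and goodness,
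\[
\hP\big(B_t\cap U(t_{ij'}+3\eta)\big)\le\kappa_{ij}+\tau\le\rho\Pr(B_t)-\tau\le\rho\,\hP(B_t).
\]
Hence $\nu_t(\tilde f_{j'})\le c_{ij'}+3\eta$. By \eqref{E:round}, the function $v_{j'}=\nu_t(\tilde f_{j'})+\tilde f_{j'}$ satisfies $v_{j'}\le\ell_{ij'}+\frac92\eta$ on all of $X$. It follows that
\[
\min_{j'}v_{j'}\le g_i+\tfrac92\eta\le h+\tfrac92\eta\le y^\circ+\tfrac{11}2\eta .
\]
So the events $O(v_{j'})$, of which there are at most $n$, have empty intersection.

Consequently, for every $g$ there is a $j'$ with $\Pr(O(g)\cap O(v_{j'}))\le(1-1/n)\Pr(O(g))$. The greedy choice in step (2) is worse than this by at most $2\tau$. After $k$ rounds,
\[
\Pr(O(\hat g_t))\le e^{-k/n}+2n\tau\le\lambda+2n\tau .
\]
Since $(2n+1)\tau\le\lambda$, the neuron $\hat g_t$ is accepted.

\smallskip\noindent\emph{Step 4: these neurons cover most inputs.}
For every $t$ and $f$, condition \eqref{E:quantile} gives
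\[
\Pr\big(B_t\cap U(\nu_t(f)+f)\big)\le\rho\Pr(B_t)+2\tau .
\]
This also holds when $\nu_t(f)=\infty$, since the event is then empty. As $\hat g_t$ is a minimum of $k$ such functions, and $x\in C_{ij}$ implies $B_{ij}$, we obtain
\[
\Pr\big(\{x\in C_{ij}\}\cap U(\hat g_{t_{ij}})\big)\le k\rho\Pr(B_{ij})+2k\tau .
\]
Let $U^*$ be the intersection of the events $U(\hat g_{t_{ij}})$ over all good pairs. Summing over the cells and using \eqref{E:sum} and \eqref{E:bad}, we find
\[
\Pr(U^*)\le\frac\eps8+\frac\eps{12}+2kn\rho+2kmn\tau\le\frac{5\eps}{12}=:\eps_0 .
\]
Here we used $2kn\rho=\eps/8$ and $2kmn\tau=2mn\lambda\cdot k\rho\le\eps/12$.

\smallskip\noindent\emph{Step 5: the max-plus layer.}
Let $u_r=\Pr(U(\hat h))$ after $r$ rounds of step (3), so that $u_0=1$. Each outcome in $U(\hat h)\setminus U^*$ lies outside $U(\hat g_{t_{ij}})$ for some good pair. There are at most $mn$ good pairs. So one of their neurons would bring the undershoot probability to at most $u_r-(u_r-\eps_0)/(mn)$; this is trivially true when $u_r\le\eps_0$. The greedy choice loses at most $2\tau$, so
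\[
u_{r+1}-\eps_0\le\Big(1-\frac1{mn}\Big)(u_r-\eps_0)+2\tau .
\]
Hence $u_L\le\eps_0+e^{-L/(mn)}+2mn\tau\le\frac{5\eps}{12}+\frac\eps8+\frac\eps{12}=\frac{5\eps}8$.

Every accepted neuron has overshoot probability at most $2\lambda+\tau\le3\lambda$. In particular it is not identically $\infty$. Moreover $\Pr(O(\hat h))\le3\lambda L=\eps/8$. Outside $U(\hat h)\cup O(\hat h)$ we have $y^\circ<\hat h(x)\le y^\circ+6\eta$, and so $|\hat h(x)-h(x)|\le7\eta$.
\end{proof}

\subsection{Smoothed teachers and unknown linear layers}
We can now prove the main result. With $k$ as in \eqref{E:param}, put
\[
\eta_0=\frac{\sigma\delta\eps^2}{1536\,mn^2k}=\Theta\Big(\frac\sigma m\cdot\frac{\delta\eps^2}{n^3\log(2mn/\eps)}\Big).
\]

\begin{theorem}\label{T:main}
Let $\mu$ be arbitrary and let the teacher be $\sigma$-smoothed, with all finite numbers $a_{ij}+b_i$ in $[-R,R]$. Assume one of the following.
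\begin{enumerate}[(i)]
\item The functions $f_1,\dots,f_n$ are known.
\item $X=[-1,1]^d$, and each $f_j$ is an unknown linear form with at most $s$ nonzero coefficients, all in $[-R,R]$. Here $s$ is a constant.
\end{enumerate}
Let $0<\eta\le\eta_0$, and let the labels be $y=h(x)+e+Z$ as in Proposition~\ref{P:noise}, with the law of $Z$ known. Then Algorithm~\ref{A:robust} can be run with sample size and time polynomial in $d$, $m$, $n$, $R$, $\beta$, $1/\eta$, $1/\eps$ and $\log(1/\delta)$. With probability at least $1-2\delta$ over the teacher and the examples, it returns an LMM network $\hat h$ of width at most $\lceil mn\ln(8/\eps)\rceil$ such that
\[
\mu\{|\hat h-h|>7\eta\}\le\eps .
\]
This remains true if an adversary replaces the inverse-polynomial fraction $\tau/(8\Lambda)$ of the examples, where $\Lambda=(1+2\beta/\eta)^2$.
\end{theorem}
\begin{proof}
In case (i), take $\cF=\{f_1,\dots,f_n\}$. In case (ii), take all linear forms with at most $s$ nonzero coefficients, each in $(\eta/s)\Z\cap[-R,R]$. Rounding coefficients toward zero shows that this is a dictionary. Its size is at most $(d(2Rs/\eta+1))^s$. In both cases $T$ is polynomially bounded.

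Proposition~\ref{P:noise} supplies the comparator. By Proposition~\ref{P:overlap}(a),
\[
\E\,\kappa(6\eta)\le\frac{12\eta_0mn}{\sigma}=\delta\cdot\frac{\eps^2}{128kn}.
\]
By Markov's inequality, the overlap hypothesis of Theorem~\ref{T:overlap} holds with probability at least $1-\delta$. Now apply that theorem.
\end{proof}

\begin{remark}
The case $s=1$ of (ii) contains the architecture used for universal approximation in \cite{LF}, with all three layers unknown. Rounding is an allowed error $e$, so labels with $O(\log(1/\eta_0))$ binary digits after the point suffice.
\end{remark}

The perturbation can be replaced by conditions on a fixed teacher.

\begin{corollary}\label{C:separated}
Replace the smoothing in Theorem~\ref{T:main} by the hypotheses of Proposition~\ref{P:overlap}(b) with $r=6\eta$, and replace $\eta_0$ by $\sigma\eps^2/(1536\,m^2n^3k)$. Then the same conclusion holds.
\end{corollary}
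\begin{proof}
Proposition~\ref{P:overlap}(b) gives $\kappa(6\eta)\le12\eta m^2n^2/\sigma\le\eps^2/(128kn)$. The rest of the proof is unchanged.
\end{proof}

For example, take the multiplication-free linear layer $\pm x_1,\dots,\pm x_d$. The density hypothesis then holds for every distribution on $\R^d$ after convolution with $\mathcal N(0,\sigma^2I)$.

\section{Limits of Learning}\label{S:limits}
In this section we examine the restrictions in Theorem~\ref{T:main}. Inputs lie in $\{-1,1\}^d$, and a literal takes the value $1$ when true and $-1$ when false. The \emph{standard layer} consists of the $2d+1$ forms $0,\pm x_1,\dots,\pm x_d$.

A \emph{learner} for a class of perturbed teachers is an algorithm that runs in time polynomial in the size of the teacher, $1/\sigma$ and $1/\eps$. For every $\mu$, it must return with probability at least $2/3$ an efficiently computable $\hat h$ with $\mu\{|\hat h-h|>1/10\}\le\eps$.

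\subsection{Label errors, depth and dense linear layers}
The \emph{local pseudorandom generator assumption} is the following. For every $c>1$ there is a predicate of constant arity with this property: its values on $d^c$ random public tuples of bits of a random $d$-bit secret cannot be distinguished from uniform bits, in polynomial time, with advantage more than $1/3$. Daniely and Vardi \cite{DV} proved that, under this assumption, for every $q(d)\to\infty$, DNF formulas with $q(d)$ conjunctions are not PAC learnable in polynomial time.

\begin{theorem}\label{T:hard}
Under the local pseudorandom generator assumption, none of the following classes has a learner.
\begin{enumerate}[(a)]
\item $\sigma$-smoothed LMM networks with the standard layer and arbitrary label errors of size at most $\sigma\gamma(m)/m$. Here $\gamma$ is any fixed function tending to infinity.
\item Networks with the standard layer followed by a min-plus, a max-plus and a min-plus layer, with exact labels and all finite tropical weights perturbed.
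\item LMM networks of width two with an unknown dense linear layer, with exact labels and all finite weights perturbed.
\end{enumerate}
In (b) and (c), the perturbations are independent and uniform on $[-1/(100d),1/(100d)]$.
\end{theorem}
\begin{proof}
Let $\varphi$ be a DNF formula with $q$ conjunctions. Let $K_i$ be the minimum of the literals in the $i$-th conjunction. In each case we build a teacher whose labels can be simulated from $(x,\varphi(x))$, and whose value is within $1/20$ of $0$ or of $-1/2$ according to $\varphi(x)$. Thresholding $\hat h$ at $-1/4$ then predicts $\varphi$ with error at most $\eps$. The constant success probability is amplified by repetition and validation.

For (a), take $d$ copies of each of the $q+1$ neurons $\min(0,K_1),\dots,\min(0,K_q)$ and $-1/2$. Thus $m=(q+1)d$. Let all max-plus weights be uniform on $[-\sigma,0]$ with $\sigma=1/20$, and put $\eta=\sigma\gamma(m)/m$. Choose $q=q(d)\le d$ tending to infinity so slowly that
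\[
(q+1)\ln(100(q+1))\le\inf_{m'\ge d}\gamma(m').
\]
The probability that one of the $q+1$ groups of copies has no weight in $[-\eta,0]$ is at most $(q+1)e^{-d\eta/\sigma}\le1/100$. Outside this event, $h$ is within $\eta$ of $0$ where $\varphi$ is true, and within $\eta$ of $-1/2$ where $\varphi$ is false. The labels $0$ and $-1/2$ are then admissible. A learner fed with these labels therefore succeeds with probability at least $2/3-1/100$.

For (b), the first min-plus layer computes $K_1,\dots,K_q$ and a neuron $K_0=0$. The max-plus layer computes $u=\max(K_0-\frac12,K_1,\dots,K_q)$ and $v=K_0$. The output is $\min(u,v)$. The perturbations change the value of each path by at most $3/100$. So the output is the value of the path through $K_0$ and $v$ when $\varphi$ is true, and of the path through $K_0$ and $u$ when $\varphi$ is false. The five weights on these two paths do not depend on $\varphi$. The reduction draws their perturbations itself and computes the labels.

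For (c), suppose that the $i$-th conjunction has $r_i$ literals, and let $f_i$ be minus their sum. Then $r_i-1+f_i$ equals $-1$ when the conjunction is true, and is at least $1$ otherwise. With $f_0=0$, put
\[
h=\max\Big(\min(f_0,\ r_1-1+f_1,\ \dots,\ r_q-1+f_q),\ f_0-\tfrac12\Big).
\]
The perturbations change each term by at most $3/100$. So the output is the first term containing $f_0$ when $\varphi$ is false, and the second such term when $\varphi$ is true. Again the reduction draws the perturbations of these two terms itself.
\end{proof}

The proof of (a) also works with $d^C$ copies for any fixed $C\ge1$. So the factor $\sigma/m$ in $\eta_0$ is needed even when $m$ is an arbitrarily large power of $n$.

\subsection{The width of the output}
Our algorithms build about one neuron per cell, rather than one per neuron of the teacher. The coloring reduction of Pitt and Valiant \cite{PV} can be adapted to show that most of this excess is unavoidable.

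\begin{theorem}\label{T:width}
Let $0<\gamma<1$. Suppose that smoothed LMM networks with the standard layer and exact labels have a learner that returns an LMM network with the standard layer and width at most $mn^{1-\gamma}$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
Let $G$ be a graph on $\{1,\dots,d\}$ with an optimal coloring $I_1,\dots,I_\chi$. For a vertex $v$, let $p_v$ be the input with $-1$ in position $v$ only. For an edge $uv$, let $p_{uv}$ have $-1$ in positions $u$ and $v$ only. Let $\mu$ be uniform on these points, and put $\eps=1/(2d^2)$ and $\sigma=1/(1000d)$.

Draw $\alpha_1,\dots,\alpha_d$ uniformly from $[0,1/10]$, and then $b_0,\dots,b_\chi$ uniformly from $[0,\sigma]$. Consider the teacher with neurons
\[
g_0=b_0-\tfrac12,\qquad g_i=b_i+\min\Big(\min_{t\notin I_i}x_t,\ \min_{t\in I_i}(1+\alpha_t+x_t)\Big).
\]
We have $h(p_v)=\alpha_v+b_i$ for $v\in I_i$. No color class contains an edge, so $h(p_{uv})=b_0-\frac12$. The joint law of these labels is within total variation distance $10d\sigma=1/100$ of the law of the labels $\alpha_v$ and $b_0-\frac12$. The latter can be generated without knowing a coloring.

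Run the learner on the latter labels for each $m\le d+1$. For $m=\chi+1$, with probability at least $2/3-1/100$, it returns a network that is at least $-1/10$ at every $p_v$ and less than $-1/4$ at every $p_{uv}$. Color each vertex $v$ by a neuron that is at least $-1/10$ at $p_v$. Each coordinate of $p_{uv}$ agrees with $p_u$ or with $p_v$, and each term reads at most one coordinate. So a neuron coloring both ends of an edge $uv$ would be at least $-1/10$ at $p_{uv}$, which is impossible.

We obtain a proper coloring with at most $(\chi+1)(2d+1)^{1-\gamma}$ colors. Approximating the chromatic number within a factor $d^{1-\gamma/2}$ is NP-hard \cite{Zuckerman}. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{Gaussian noise and backpropagation}
Finally we show that small overlap is not enough under Gaussian noise. Let $\mu$ be uniform on $\{-1,1\}^d$. A \emph{query} is a function $\phi(x,y)$ whose second moment is at most $1$ when $y$ is standard Gaussian and independent of $x$. This includes all functions bounded by $1$, and all functions $y\phi(x)$ with $\E\phi^2\le1$. An \emph{efficient statistical query algorithm} sees the examples only through the expectations of polynomially many queries, each given with an adversarial inverse-polynomial error.

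\begin{proposition}\label{P:gauss}
For large $d$ there is a family of teachers with the standard layer, width at most $d$, weights in $[-1,1]$, and $\kappa(r)=0$ for $r<1/d$, with the following property. Suppose that the teacher is chosen at random from the family and that the labels carry standard Gaussian noise. Then every efficient statistical query algorithm can be forced to have $\E(\hat h-h)^2\ge1/4$ with probability $1-o(1)$.
\end{proposition}
\begin{proof}
Put $q=\lfloor\log_2d\rfloor$ and $P=\lfloor q/10\rfloor$. At most $2^{0.47q}$ vectors in $\mathbb F_2^q$ have Hamming weight at most $P$. A random invertible matrix maps each nonzero vector to a uniform nonzero vector. By a union bound, for large $q$ some invertible matrix maps every nonzero vector of weight at most $P$ to a vector of weight more than $P$. Its columns give parities $\chi_1,\dots,\chi_q$ on $\{-1,1\}^q$. These parities determine their argument, and every product of between $1$ and $P$ distinct ones has degree more than $P$.

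Let $H=\sum_{l=1}^q2^{-l}\chi_l$. Its $2^q$ values are distinct odd multiples of $2^{-q}$ in $(-1,1)$. For an ordered tuple $S$ of $q$ distinct coordinates, put
\[
h_S(x)=H(x_S)=\max_{z\in\{-1,1\}^q}\min\big(H(z),\ z_1x_{S_1},\ \dots,\ z_qx_{S_q}\big).
\]
Each term is a value of $H$ or equals $\pm1$. Hence $\kappa(r)=0$ for $r<2^{-q}$, and so for $r<1/d$.

Let $\mathrm{He}_p$ be the Hermite polynomials, with $\|\mathrm{He}_p\|^2=p!$ in the Gaussian norm. The density of $\mathcal N(H(z),1)$ with respect to $\mathcal N(0,1)$ is
\[
\sum_{p\ge0}\frac{H(z)^p\,\mathrm{He}_p(y)}{p!}=\sum_{A\subseteq\{1,\dots,q\}}F_A(y)\prod_{l\in A}z_l ,
\]
which defines the functions $F_A$. For $p\le P$, the function $H^p$ has no Fourier coefficient of degree between $1$ and $P$. Since $|H|\le1$, Parseval's identity gives
\[
\sum_A\|F_A\|^2\le\sum_{p\ge0}\frac1{p!}<3,\qquad \sum_{1\le|A|\le P}\|F_A\|^2\le\sum_{p>P}\frac1{p!}\le\frac1{P!}.
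\]

Expand a query as $\phi=\sum_B\phi_B(y)\prod_{t\in B}x_t$, so that $\sum_B\|\phi_B\|^2\le1$. Its expectation under the teacher $h_S$ is $\sum_A\langle\phi_{S(A)},F_A\rangle$, where $S(A)=\{S_l:l\in A\}$. The term $A=\emptyset$ does not depend on $S$. The terms with $1\le|A|\le P$ contribute at most $(P!)^{-1/2}$ in absolute value. For random $S$ we have $\E\|\phi_{S(A)}\|^2\le1/\binom d{|A|}$. By the Cauchy--Schwarz inequality, the sum of the remaining terms has second moment at most $3\cdot2^q/\binom dP$. Both bounds are $d^{-\omega(1)}$.

Answer every query by its term $A=\emptyset$. The queries and the output $\hat h$ are then independent of $S$. By Markov's inequality and a union bound, all answers are admissible with probability $1-o(1)$. Let $w$ be a unit vector of which $\hat h$ is a multiple. Every $\chi_l$ has degree more than $P$, so $\E_S\langle w,h_S\rangle^2\le1/\binom dP$. Hence, with probability $1-o(1)$,
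\[
\|\hat h-h_S\|^2\ge\|h_S\|^2-\langle w,h_S\rangle^2\ge\tfrac13-o(1).\qedhere
\]
\end{proof}

\begin{remark}
By Theorem~\ref{T:overlap} and Proposition~\ref{P:noise}, Algorithm~\ref{A:robust} learns these same teachers in polynomial time under Laplace noise of variance $1$. They are not smoothed, so the proposition does not decide whether Theorem~\ref{T:main} extends to Gaussian noise.
\end{remark}

\begin{remark}
The gradient of the mean squared loss depends on the labels only through expectations $\E[y\phi(x)]$, which centered noise does not change. The normalization of \cite{LF} does not use the labels at all. Consider any network of polynomial size with polynomially bounded derivatives, trained by polynomially many such gradient and normalization steps. If the gradients carry adversarial inverse-polynomial errors, then Proposition~\ref{P:gauss} shows that this training fails on the teachers $h_S$, even with exact labels. The argument does not apply to other losses or to exact gradients.
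\end{remark}

\begin{thebibliography}{99}

\bibitem{LF} Y.~Luo and S.~Fan. Min-max-plus neural networks. arXiv:2102.06358, 2021.

\bibitem{FM} K.~Fotopoulos and P.~Maragos. Correlational training of morphological neural networks. arXiv:2610.11740, 2026.

\bibitem{EF} I.~Enaieh and O.~Fercoq. Exploiting subgradient sparsity in max-plus neural networks. arXiv:2603.04133, 2026.

\bibitem{MT} P.~Maragos and E.~Theodosis. Multivariate tropical regression and piecewise-linear surface fitting. In \emph{ICASSP}, 2020.

\bibitem{GKL} N.~Gissibl, C.~Kl\"uppelberg, and S.~Lauritzen. Identifiability and estimation of recursive max-linear models. \emph{Scandinavian Journal of Statistics}, 48, 2021.

\bibitem{ATV} P.~Awasthi, A.~Tang, and A.~Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. In \emph{NeurIPS}, 2021.

\bibitem{DDWZ} I.~Diakonikolas, J.~Diakonikolas, P.~Wang, and N.~Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

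\bibitem{KST} A.~T. Kalai, A.~Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In \emph{FOCS}, 2009.

\bibitem{DSV} A.~Daniely, N.~Srebro, and G.~Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. In \emph{NeurIPS}, 2023. arXiv:2302.07426.

\bibitem{SZB} M.~J. Song, I.~Zadik, and J.~Bruna. On the cryptographic hardness of learning single periodic neurons. In \emph{NeurIPS}, 2021. arXiv:2106.10744.

\bibitem{KSDK} M.~Kocaoglu, K.~Shanmugam, A.~G. Dimakis, and A.~Klivans. Sparse polynomial learning and graph sketching. In \emph{NIPS}, 2014. arXiv:1402.3902.

\bibitem{HSW} D.~Helmbold, R.~Sloan, and M.~K. Warmuth. Learning nested differences of intersection-closed concept classes. \emph{Machine Learning}, 5, 1990.

\bibitem{Haussler} D.~Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. \emph{Artificial Intelligence}, 36, 1988.

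\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7, 1987.

\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45, 1998.

\bibitem{SC} L.~A. Stefanski and R.~J. Carroll. Deconvolving kernel density estimators. \emph{Statistics}, 21, 1990.

\bibitem{PV} L.~Pitt and L.~G. Valiant. Computational limitations on learning from examples. \emph{Journal of the ACM}, 35, 1988.

\bibitem{BFJKMR} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem{DV} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem{Zuckerman} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory of Computing}, 3, 2007.

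\end{thebibliography}

\end{document}
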